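# Lumpy hiring beyond binomial turnover: $(s,S)$ optimality in ordered hierarchies, hardness and approximation under tenure dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite-horizon hiring with a fixed recruitment cost when employees differ in their probability of leaving. We first consider a hierarchy with free, immediate and irreversible promotions. Turnover depends on the post, on the labour market, and on retention offers made one at a time, juniors first. If shortage costs are convex and nonincreasing and the posts satisfy an ordering condition, it is optimal to promote by seniority and to hire by an $(s,S)$ rule on total headcount.

We then let turnover depend on tenure. The optimal hiring region can now be an arbitrary finite set, and computing the optimal cost is strongly NP-hard. Nevertheless, a simple randomised rule has expected total cost at most three times that of a planner who knows all future requirements and learns each leaving date on hiring. This holds for independent employees with any tenure distribution, combined with nonstationary binomial turnover, and for nonincreasing shortage costs assessed before each period's departures. Finally, we give an efficient polynomial-time approximation scheme for purely tenure-dependent turnover. It assumes linear penalties, no initial staff, pay counted until departure, and bounds on the penalty-to-pay ratio and on the coefficient of variation of tenure.

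## 1 Introduction

Fixed recruitment costs lead organisations to hire in campaigns. Chen, Rossi, Martin-Barragan and Tarim (2026) gave this behaviour an exact foundation. If all employees resign independently with the same period-dependent probability, an $(s,S)$ policy is optimal: hire up to $S$ when headcount is below $s$, and otherwise wait.

In practice, resignation probabilities differ across grades, respond to pay, and vary strongly with tenure (Farber, 1994). The state is then a whole staff list. Chen et al. (2026) leave open both the multi-grade problem and the effect of tenure. The underlying question is whether headcount remains an adequate basis for hiring decisions.

The answer depends on where the differences lie. Differences attached to suitably ordered *posts* leave the $(s,S)$ theorem intact. Differences attached to *tenure* destroy it, although strong guarantees survive. Our results are the following.

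- **Hierarchies (Theorem 1).** With free promotions, sequential retention offers, convex nonincreasing shortage costs and ordered posts (Assumption 1), we determine the jointly optimal hiring, promotion and retention policy. Hiring is $(s,S)$ in total headcount. Binomial turnover is the case of identical posts and no offers.
- **Loss of structure (Theorems 2 and 3).** Under tenure dependence, any finite set can be the hiring region of a three-period problem with convex costs. The problem with linear penalties is strongly NP-hard.
- **A rule for every tenure distribution (Theorem 4).** For independent employees and nonincreasing shortage costs assessed before departures, a rule that uses neither tenure records nor requirement forecasts is within a factor 3, in total cost, of an informed planner.
- **An approximation scheme (Theorem 5).** For purely tenure-dependent turnover, under the cost conventions of Assumption 2, a $(1+\varepsilon)$-optimal policy is computable in time $2^{\mathrm{poly}(\rho/\varepsilon)}$ times a polynomial in the input size. Here $\rho$ bounds the penalty-to-pay ratio and the relative second moment of tenure. Polynomial dependence on $1/\varepsilon$ is impossible unless P = NP.

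Section 2 discusses earlier work and Section 3 defines the models. Section 4 contains the structural results, Section 5 the performance guarantees, and Section 6 the conclusions.

## 2 Literature Review

Three lines of research bear on our results.

*Workforce planning.* Gans and Zhou (2002) obtain state-dependent hire-up-to policies for a model with learning and turnover but no fixed cost. Ahn, Righter and Shanthikumar (2005) study heterogeneous discrete workers. Survival curves are standard in manpower planning (Grinold & Marshall, 1977), as are the vacancy chains (White, 1970) that our optimal promotion rule produces. The closest paper is Chen et al. (2026), which shows that binomial turnover preserves the $K$-convexity of Scarf (1960).

*Fixed costs with controlled depletion.* Retention offers resemble prices in inventory control. Chen and Simchi-Levi (2004) prove finite-horizon $(s,S,p)$ optimality for additive demand and show that it can fail otherwise. Huh and Janakiraman (2008) treat auctions and other sales channels. Our one-employee operator is a form of the one-customer operator of revenue management (Lee & Hersh, 1993). The additional difficulty here is that the hiring decision determines how many operators are applied, and that they differ across posts.

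*Approximation and online algorithms.* The rule in Theorem 4 uses cost balancing (Levi, Pál, Roundy & Shmoys, 2007). Levi and Shi (2013) randomised this idea to obtain a factor 3 for lot sizing, and Zhang, Shi and Chao (2016) extended it to perishable goods. Online leasing problems concern reusable capacity with deterministic lifetimes (Meyerson, 2005; Wang, Li & Liang, 2013). We handle arbitrary random lifetimes by coupling the recruits of two policies through a queue. Theorem 5 uses the shifting technique of Hochbaum and Maass (1985).

## 3 Problem setting

There are $T$ periods. Recruiting $Q>0$ people costs $K+cQ$, where $K,c\ge0$. We write $\Delta f(k)=f(k+1)-f(k)$ and $x^+=\max(x,0)$.

### 3.1 Post-dependent turnover

Posts are numbered $1,\dots,N$ from the most senior, and a grade is a block of consecutive posts. The ceiling $N$ may be arbitrarily large. An exogenous finite Markov chain, observed at the start of each period, describes the labour market. All period data other than $K$ and $c$ may depend on its state, which we suppress.

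**States.** The state is the set $A$ of occupied posts, together with the market state.

**Actions and transitions.** Period $t$ has three steps.

1. The organisation recruits and assigns its employees to distinct posts. Promotions are immediate and free. Nobody may be moved to a more junior post.
2. Each employee draws a signal $\xi$, such as an outside offer. Given the market state, signals are independent and identically distributed on a finite set. They are drawn afresh each period, and all are observed.
3. Employees are reviewed one at a time, starting with the most junior. The holder of post $i$ is offered terms $u$ from a finite menu. This has expected cost $w_{it}(\xi,u)\in\mathbb R$, and the employee stays, independently, with probability $q_{it}(\xi,u)$. The outcome is seen before the next review.

**Shortage cost.** If $x$ employees stay, a further cost $\ell_t(x)$ is paid, where $\ell_t$ is convex and nonincreasing.

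**Objective.** $C_t(A)$ is the minimum expected cost of periods $t,\dots,T$, with $C_{T+1}=0$.

If each retained employee carried a future cost $a$, reviewing post $i$ would cost
$$\eta_{it}(a,\xi)=\min_u\{w_{it}(\xi,u)+q_{it}(\xi,u)\,a\}.$$

**Assumption 1 (ordered posts).** There is $d\in[0,\infty]$ such that, for every period, market state, signal and real $a\le d$,
$$\eta_{1t}(a,\xi)\le\eta_{2t}(a,\xi)\le\dots\le\eta_{Nt}(a,\xi)\le d .$$

Identical posts satisfy this with $d=\infty$, whatever the menu. Apart from the ceiling $N$, the model of Chen et al. (2026) is the case $\eta_{it}(a)=(1-p_t)(h+a)$ and $\ell_t(x)=\pi(W_t-x)^+$.

### 3.2 Tenure-dependent turnover

Each recruit has a *record* consisting of a service length $L\in\{1,2,\dots,\infty\}$ and, independently, one coin for each period. The period-$t$ coin shows "leave" with probability $p_t$, independently of the other coins. Records are independent and identically distributed, and $\bar F(k)=\mathbb P(L>k)$ is arbitrary.

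A person hired in period $\tau$ works in period $t\ge\tau$ if $t-\tau<L$ and none of the coins for periods $\tau,\dots,t-1$ shows "leave". Pay at tenure $k$ is $h_k\ge0$. If $X_t$ people work in period $t$, the shortage cost is $\ell_t(X_t)$, where $\ell_t$ is nonnegative and nonincreasing. There are no dismissals, so we omit the unavoidable pay of any initial staff. A policy observes all past hirings and departures. The minimum expected cost is $\mathrm{OPT}$.

Let $\bar q_{tu}=\prod_{j=t}^{u-1}(1-p_j)$. The expected cost of one period-$t$ recruit is
$$\gamma_t=c+\sum_{k=0}^{T-t}h_k\bar F(k)\,\bar q_{t,t+k},$$
which we assume positive. For $u\ge t$ we have $\bar q_{tu}\bar q_{u,u+k}=\bar q_{t,u+k}\le\bar q_{t,t+k}$. Hence
$$\bar q_{tu}\gamma_u\le\gamma_t. \tag{1}$$

The two complexity results concern the following version.

**Assumption 2.** There are no initial staff, $p_t=0$, and $\ell_t(x)=\pi(W_t-x)^+$ for known requirements $W_t\ge 0$. Pay is counted until departure, even beyond $T$, so every recruit has the same expected cost $\gamma>0$. With $\mu=\mathbb E L<\infty$, the number $\rho\ge1$ is an upper bound on both $\pi\mu/\gamma$ and $\mathbb E L^2/\mu^2$.

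The input then consists of the rational numbers $K,\pi,\gamma,\mu,W_t$ and $\bar F(0),\dots,\bar F(T)$.

## 4 Mathematical properties

### 4.1 $K$-convexity and the review of one employee

**Definition 1.** A function $f$ on $\{0,\dots,n\}$ is *$K$-convex* if
$$K+f(z)\ge f(y)+(z-y)\Delta f(y)\qquad(0\le y<z\le n).$$

Averaging, and adding a convex function, preserve this property. The next lemma is essentially Scarf's.

**Lemma 1.** *Let $G$ be $K$-convex with smallest minimiser $S$, and let $s=\min\{x:G(x)\le G(S)+K\}$. Put $V(x)=\min\{G(x),K+\min_{y>x}G(y)\}$. Then $V(x)=G(S)+K$ for $x<s$, and $V(x)=G(x)$ for $x\ge s$. Moreover, $V$ is $K$-convex and $\Delta V\le(\Delta G)^+$.*

*Proof.* Suppose that $G(y)>K+G(z)$ for some $z>y\ge s$, with $y$ minimal. Then $y>s$, and $G(y-1)\le K+G(z)<G(y)$. Since $\Delta G(y-1)>0$, $K$-convexity at $(y-1,z)$ gives $K+G(z)\ge G(y)$, a contradiction. This and the definition of $s$ give the formula for $V$.

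For $y\ge s$, the remaining claims are inherited from $G$. For $y<s$, they follow from $\Delta V(y)\le0$ and $V(y)=K+G(S)\le K+V(z)$. ∎

**Lemma 2.** *Let $0\le\eta(b)-\eta(a)\le b-a$ whenever $a\le b$. For $f$ on $\{0,\dots,n\}$, define*
$$Rf(k)=f(k)+\eta(\Delta f(k)),\qquad k=0,\dots,n-1 .$$

*(a) $Rf(k)$ is nondecreasing in $f(k)$ and in $f(k+1)$.*

*(b) $\Delta Rf(k)$ lies between $\Delta f(k)$ and $\Delta f(k+1)$.*

*(c) If $f$ is $K$-convex, so is $Rf$.*

*Proof.* Parts (a) and (b) are immediate from the condition on $\eta$.

For (c), fix $y<z\le n-1$ and put $a=\max\{\Delta f(y),\Delta f(y+1)\}$. Definition 1, applied at the point attaining this maximum, gives
$$f(k)\ge f(y+1)+(k-y-1)a-K\qquad(k\ge y+1).$$
Using (a), then (b) and the monotonicity of $\eta$, we obtain
$$K+Rf(z)\ge f(y+1)+\eta(a)+(z-y-1)a\ge Rf(y+1)+(z-y-1)\Delta Rf(y).$$
The last expression equals $Rf(y)+(z-y)\Delta Rf(y)$. ∎

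### 4.2 Optimality of $(s,S)$ policies in a hierarchy

Fix a period and a market state. Each $\eta_i(\cdot,\xi)$ is a minimum of affine functions with slopes in $[0,1]$, so it defines an operator $R_i^{\xi}$ as in Lemma 2.

Suppose that ending the reviews with $k$ stayers costs $f(k)$. If the occupied posts are $A=\{i_1<\dots<i_y\}$, backward induction over the reviews gives the optimal expected cost
$$J(A)=\mathbb E\big[(R_{i_y}^{\xi_y}\cdots R_{i_1}^{\xi_1}f)(0)\big].$$
Write $J(y)=J(\{1,\dots,y\})$.

**Proposition 1.** *Let Assumption 1 hold, and let $f$ be $K$-convex on $\{0,\dots,N\}$ with $\Delta f\le d$. Then $J(A)\ge J(|A|)$, the function $y\mapsto J(y)$ is $K$-convex, and $\Delta J\le d$.*

*Proof.* Fix signals $\xi_1,\dots,\xi_N$. Put $\psi_0=f$ and $\psi_k=R_k^{\xi_k}\psi_{k-1}$. By Lemma 2, each $\psi_k$ is $K$-convex on $\{0,\dots,N-k\}$, with differences at most $d$.

Since $i_k\ge k$, Assumption 1 gives $R_{i_k}^{\xi_k}\psi_{k-1}\ge\psi_k$. Induction with Lemma 2(a) yields $J(A)\ge J(|A|)$.

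Now fix $y<z$ and let $a=\Delta\psi_y(0)\le d$. By $K$-convexity,
$$\psi_y(k)\ge\psi_y(0)-K+ka\qquad\text{for all }k.$$
The operator $R_i^{\xi_i}$ is monotone, and it adds the constant $\eta_i(a,\xi_i)$ to an affine function of slope $a$. Applying the operators $i=y+1,\dots,z$ therefore gives
$$K+\psi_z(0)\ge\psi_y(0)+\sum_{i=y+1}^z\eta_i(a,\xi_i)\ge\psi_y(0)+\sum_{i=y+1}^z\eta_{y+1}(a,\xi_i).$$
The slope $a$ depends only on $\xi_1,\dots,\xi_y$. Hence every term of the last sum has expectation
$$\mathbb E\,\eta_{y+1}(a,\xi_{y+1})=\mathbb E[\psi_{y+1}(0)-\psi_y(0)]=\Delta J(y),$$
which is at most $d$. Taking expectations proves $K+J(z)\ge J(y)+(z-y)\Delta J(y)$. ∎

**Theorem 1.** *In the model of Section 3.1, under Assumption 1, $C_t(A)$ depends on $A$ only through $x=|A|$ and is $K$-convex in $x$. There are levels $s_t\le S_t$, depending on the market state, such that the following policy is optimal.*

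1. *Recruit $S_t-x$ people if $x<s_t$, and nobody otherwise.*
2. *Fill posts from the top in order of seniority, placing recruits last.*
3. *When reviewing post $i$ after $k$ employees have stayed, choose $u$ to minimise $w_{it}(\xi_i,u)+q_{it}(\xi_i,u)\Delta\psi_{i-1}(k)$, where $\psi_0=\ell_t+\mathbb E\,C_{t+1}$.*

*Proof.* We use backward induction, adding the claim $\Delta C_t\le d$. All claims about $C_t$ hold at $T+1$.

Suppose they hold at $t+1$. Then $f=\ell_t+\mathbb E\,C_{t+1}$, averaged over the next market state, satisfies the hypotheses of Proposition 1. For any headcount $y$, it is therefore best to occupy posts $1,\dots,y$. This is always feasible, because the $k$-th most senior employee moves from a post $i_k\ge k$ to post $k$.

Apply Lemma 1 to the $K$-convex function $G(y)=cy+J(y)$. It gives the hiring rule and shows that $C_t(A)=V(x)-cx$. This function is $K$-convex, and $\Delta C_t\le\max\{-c,\Delta J\}\le d$. The offers in item 3 attain the minima in the review recursion. ∎

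**Corollary 1 (grade-dependent binomial turnover).** *Suppose there are no signals or offers. The holder of post $i$ stays with probability $q_{it}$ and then earns $h_{it}$, and the post costs $\pi_{it}$ if it ends the period empty. Theorem 1 applies if, for some finite $d\ge0$ and all $t$,*

- *$q_{it}$ and $q_{it}(\pi_{it}-h_{it}-d)$ are nonincreasing in $i$, and*
- *$q_{Nt}(h_{Nt}-\pi_{Nt}+d)\le d$.*

*The second condition is unnecessary if an employee can be dismissed at review at cost $d$.*

*Proof.* After removing the constant $\sum_i\pi_{it}$, we have $\eta_{it}(a)=q_{it}(h_{it}-\pi_{it}+a)$. The difference $\eta_{it}-\eta_{i+1,t}$ is nondecreasing in $a$ and nonpositive at $d$, and $\eta_{Nt}(d)\le d$. A dismissal option replaces $\eta_{it}$ by $\min\{d,\eta_{it}\}$. ∎

With free dismissal, the condition says only that senior posts retain their holders at least as well, and have at least as high an expected net value, as junior posts.

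**Example 1.** The ordering cannot simply be dropped. Let $T=1$, $K=4$, $c=0$ and $\ell(x)=200(2-x)^+$. Take two senior posts with $(w,q)=(116,1)$ and four junior posts with $(w,q)=(40,1/2)$. All incumbents start in junior posts. The best assignments of $0,\dots,6$ people cost
$$400,\quad316,\quad232,\quad245,\quad235,\quad288.5,\quad392.$$
It is strictly optimal to wait with two employees and to recruit with three. The same calculation, with four identical posts and these two options as the menu, shows that Theorem 1 fails if offers must be simultaneous.

### 4.3 Loss of structure under tenure dependence

A promotion erases the difference between two post holders. No action erases a difference in tenure, and this changes the problem entirely.

**Theorem 2.** *Let $M\ge1$ and $D\subseteq\{0,\dots,M-1\}$. There is a three-period instance of Section 3.2, with convex shortage costs, in which an organisation starting with $x<M$ long-serving employees recruits in period 1 if and only if $x\in D$.*

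*Proof.* Let $L=\infty$ with probability $\delta=1/(4M^3)$, and $L=2$ otherwise. Set $p_t=0$, $h_k=0$, $c=1$ and $K=2M^2+2$. The incumbents have served more than two periods, so they never leave.

Let $\sigma$ equal $1$ on $D$, $-1$ elsewhere below $M$, and $0$ from $M$ onwards. Define
$$\ell_3(x)=2\big((M-x)^+\big)^2,\qquad\ell_1=\ell_3+\sigma,\qquad\ell_2(x)=(2K+M)(M-x)^+ .$$
These functions have nonnegative second differences and vanish from $M$ onwards. They are therefore convex, nonnegative and nonincreasing.

Recruiting in period 3 never pays, since $K>\ell_3(0)$. Being short in period 2, or recruiting in both of the first two periods, costs more than hiring $M-x$ people in period 2. So exactly one campaign is held, of size $n\ge M-x$.

The best campaign in period 2 gives total cost $K+M-x+\ell_1(x)$. A campaign in period 1 gives
$$K+n+\mathbb E\,\ell_3\big(x+\mathrm{Bin}(n,\delta)\big)\ge K+n+(1-n\delta)\ell_3(x)\ge K+M-x+\ell_3(x)-\tfrac12 .$$
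For $n=M-x$, its cost is at most $K+M-x+\ell_3(x)$. Thus period 1 is strictly better when $\sigma(x)=1$ and strictly worse when $\sigma(x)=-1$. ∎

**Theorem 3.** *Under Assumption 2, computing $\mathrm{OPT}$ is strongly NP-hard, even with $c=0$, constant pay and $\rho=2$. Unless P = NP, $\mathrm{OPT}$ cannot be approximated within $1+\varepsilon$ in time polynomial in the input size and $1/\varepsilon$.*

The proof is in Appendix A.

## 5 Hiring policies with performance guarantees

### 5.1 A hazard rule for every tenure distribution

Consider the general model of Section 3.2. Fix $\alpha,\beta>0$ and define a batch size and its expected variable cost by
$$b_t=\Big\lfloor\frac{\alpha K}{\beta\gamma_t}\Big\rfloor+1,\qquad\theta_t=\gamma_tb_t .$$
Then
$$\alpha K/\beta<\theta_t\le\alpha K/\beta+\gamma_t. \tag{2}$$

**The rule.** At the start of period $t$, simulate a jump process $Y_t(v)$, $0\le v\le1$. It starts at the current headcount and jumps up by $b_t$ at rate $\alpha\ell_t(Y_t(v))/\theta_t$. Hire up to $Y_t(1)$ in a single campaign.

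At headcount $x$, a campaign is held with probability $1-e^{-\alpha\ell_t(x)/\theta_t}$. This is an increasing adjustment hazard of the kind estimated by Caballero, Engel and Haltiwanger (1997).

**The benchmark.** An *informed policy* specifies hiring dates $\tau_1\le\tau_2\le\cdots$ in $\{1,\dots,T,\infty\}$. The date $\tau_i$ may depend on all of $\ell_1,\dots,\ell_T$, on the leaving dates of the initial staff, on an independent random seed, and on the complete records of recruits $1,\dots,i-1$. Every ordinary policy is of this form.

**Theorem 4.** *In the model of Section 3.2, let an informed policy have expected shortage cost $Z_{\rm pen}$, expected variable recruitment cost and pay $Z_{\rm var}$, and expected fixed cost $Z_{\rm fix}$. The expected total cost of the hazard rule is at most*
$$(1+\alpha+\beta)\Big(Z_{\rm pen}+\frac{Z_{\rm var}}{\alpha}+\frac{Z_{\rm fix}}{\beta}\Big). \tag{3}$$
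*For $\alpha=\beta=1$, this is three times the cost of the informed policy.*

*Proof.* We may assume the three costs are finite. Condition on the departures of the initial staff and absorb these employees into the functions $\ell_t$. Since $\tau_i$ is independent of record $i$,
$$Z_{\rm var}=\sum_i\mathbb E[\gamma_{\tau_i};\tau_i\le T].$$

*Step 1: cost of the rule.* Let
$$\Pi=\mathbb E\sum_t\int_0^1\ell_t(Y_t(v))\,dv .$$
The rule's shortage cost is at most $\Pi$, because $\ell_t$ is nonincreasing. By the choice of jump rate, the expected sum of $\theta_t$ over all batches is $\alpha\Pi$. This is the rule's variable cost and pay. By (2), its fixed cost is at most $\beta\Pi$. The total is at most $(1+\alpha+\beta)\Pi$.

*Step 2: the coupling.* Arrange the informed policy's recruits in a queue, in index order. In period $t$, whenever the head $i$ has a "leave" coin in one of the periods $\tau_i,\dots,t-1$, discard it at once. After such discards, call the system *busy* if the head has $\tau_i\le t$, and *idle* otherwise.

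Whenever the rule adds a batch, process its members one at a time.

- If the system is busy, *match* the member to the head. The member receives the head's service length and its coins from period $t$ onwards, and the head leaves the queue.
- If the system is idle, give the member a fresh independent record.

The head's hiring date depends only on earlier records and the seed, and only its coins before period $t$ have been inspected. So the data handed to each member are independent of everything used so far, and the rule has its correct law.

*Step 3: idle time.* Suppose the system is idle at instant $v$ of period $t$. Every recruit who works for the informed policy in period $t$ has left the queue and was not discarded. That recruit is therefore matched to a distinct member hired no earlier, with the same service length and the same subsequent coins. This member also works in period $t$.

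Hence $Y_t(v)$ is at least the informed policy's headcount. The part of $\Pi$ accumulated while idle satisfies
$$\Pi_{\rm idle}\le Z_{\rm pen}.$$

*Step 4: busy time.* Let $\sigma_i$ be the period in which recruit $i$ would be matched if all of its coins showed "stay", with $\sigma_i=\infty$ if there is none. The pair $(\tau_i,\sigma_i)$ is independent of record $i$. The recruit is actually matched exactly when $\sigma_i\le T$ and its coins for periods $\tau_i,\dots,\sigma_i-1$ show "stay". By (1),
$$\mathbb E\sum_{i\text{ matched}}\gamma_{\sigma_i}=\sum_i\mathbb E[\bar q_{\tau_i\sigma_i}\gamma_{\sigma_i};\sigma_i\le T]\le Z_{\rm var}. \tag{4}$$

Consider a batch that finds the system busy. If all its members are matched, $\theta_t$ equals their contribution to the sum in (4). Otherwise at least one is matched, so by (2), $\theta_t$ exceeds their contribution by at most $\alpha K/\beta$. Such a batch leaves the system idle.

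The system passes from idle to busy only at the start of a period in which the informed policy recruits. There are therefore no more partly matched batches than informed campaigns.

Conditionally on all records and the seed, batches still occur at the stated rate. The expected sum of $\theta_t$ over batches that find the system busy is thus $\alpha\Pi_{\rm busy}$, where $\Pi_{\rm busy}=\Pi-\Pi_{\rm idle}$. It follows that
$$\alpha\Pi_{\rm busy}\le Z_{\rm var}+\frac\alpha\beta Z_{\rm fix}.$$
Together with Steps 1 and 3, this proves (3). ∎

If all three costs are positive, the best choice of $\alpha,\beta$ turns (3) into
$$\big(\sqrt{Z_{\rm var}}+\sqrt{Z_{\rm fix}}+\sqrt{Z_{\rm pen}}\big)^2 .$$
So the ratio for a tuned rule tends to one as $Z_{\rm var}$ comes to dominate the optimal cost, uniformly over tenure distributions and requirement patterns.

Chen et al. (2026) charge pay and the linear penalty after each period's departures. Inequality (1) holds under that convention by the same calculation. Each departure then adds at most $\pi$ to the rule's penalty, and the benchmark's penalty can only rise. For $\alpha=\beta=1$, the rule hires at most $\Pi/\min_t\gamma_t$ people in expectation. With no initial staff, the guarantee therefore becomes $3+\pi/\min_t\gamma_t$.

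### 5.2 An approximation scheme

Let Assumption 2 hold. For a real vector $n\ge0$ of recruitment quantities with total $|n|$, define
$$\bar X_t(n)=\sum_{\tau\le t}n_\tau\bar F(t-\tau),\qquad
\Phi(n)=K|\operatorname{supp}n|+\gamma|n|+\pi\sum_t\big(W_t-\bar X_t(n)\big)^+ .$$

**Lemma 3.** *Consider a horizon of at most $\Lambda$ periods.*

*(a) A policy with random recruitment vector $n$ and finite expected cost costs at least $\mathbb E\Phi(n)-\pi\sqrt{\Lambda\mu\,\mathbb E|n|}$.*

*(b) For a fixed real $n\ge0$, round each entry independently to an adjacent integer, preserving its mean. The resulting plan costs at most $\Phi(n)+\pi\sqrt{\Lambda\mu|n|}$.*

*Proof.* In (a),
$$X_t-\bar X_t(n)=\sum_i\mathbf 1\{\tau_i\le t\}\big(\mathbf 1\{L_i>t-\tau_i\}-\bar F(t-\tau_i)\big)$$
is a sum of martingale differences in $i$. Its second moment is at most $\mathbb E\bar X_t(n)$. In (b), the same bound holds because $X_t$ is a sum of independent Bernoulli variables.

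Since $\sum_t\bar X_t(n)\le\mu|n|$, the Cauchy–Schwarz inequality gives
$$\sum_t\mathbb E|X_t-\bar X_t(n)|\le\sqrt{\Lambda\mu\,\mathbb E|n|}.$$
Both claims follow because the penalty is $\pi$-Lipschitz. ∎

**Theorem 5.** *Under Assumption 2, for every $\varepsilon\in(0,1]$ one can compute a policy and an upper bound on its expected cost that is at most $(1+\varepsilon)\mathrm{OPT}$. The running time is $2^{\mathrm{poly}(\rho/\varepsilon)}$ times a fixed polynomial in the input size.*

*Proof.* Put
$$\Lambda=\Big\lceil\frac{\rho^2\mu}{\varepsilon}\Big\rceil,\qquad n_0=\frac{\rho^2\Lambda}{\mu\varepsilon^2},\qquad B=\Big\lceil\frac{\rho n_0}{\varepsilon}\Big\rceil,\qquad\delta=1+\Big\lfloor\frac{\varepsilon\mu}{\rho B}\Big\rfloor .$$
Since $\mu\ge1$, the numbers $n_0$, $B$ and $g=\lceil\Lambda/\delta\rceil$ are bounded by polynomials in $\rho/\varepsilon$. Also,
$$\pi\sqrt{\Lambda\mu x}\le\varepsilon\gamma\sqrt{n_0x}\qquad(x\ge0). \tag{5}$$

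*Step 1: separate windows.* If $T\le\Lambda$, use one window. Otherwise cut the horizon every $\Lambda$ periods, with a uniformly random offset. Let $\mathrm{OPT}_I$ be the optimal cost of window $I$ on its own, starting with no staff.

Take an optimal policy for the whole horizon and disregard all work done outside the window in which the worker was hired. Work at tenure $k$ is lost with probability at most $k/\Lambda$. The added penalty per recruit is at most $\pi\mathbb E L^2/(2\Lambda)\le\varepsilon\gamma$.

What remains in each window is a randomised policy for that window, with earlier records acting as its seed. Hence some offset satisfies
$$\sum_I\mathrm{OPT}_I\le(1+\varepsilon)\mathrm{OPT}.$$
Conversely, running window policies in succession costs at most the sum of their separate costs. We try every offset.

Fix a window $I$. Call every $\delta$-th period, starting with the first, a *grid date*. The window contains at most $g$ of them. Postponing a recruit by $D$ periods, or cancelling the recruit if this passes the end of the window, loses at most $D$ periods of work. For $D\le B(\delta-1)$, this costs at most $\varepsilon\gamma$.

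Let $\bar n$ be the expected number of recruits under an optimal policy for $I$, so that $\gamma\bar n\le\mathrm{OPT}_I$. We compute two candidates.

*Step 2: few recruits.* The first candidate is the best policy that recruits only on grid dates and hires at most $B$ people in total. At a grid date, a sufficient state consists of the total hired and the number remaining from each earlier grid date. There are at most $(B+1)^{g+1}$ states, so dynamic programming finds this policy and its cost within the stated time.

Suppose $\bar n\le n_0$. Never hiring costs $\pi\sum_{t\in I}W_t$. This is at most the optimal policy's expected penalty plus $\pi\mu\bar n$, and hence at most $\rho\,\mathrm{OPT}_I$.

Stop the optimal policy just before its total recruitment would exceed $B$. This happens with probability at most $\varepsilon/\rho$, so it adds at most $\varepsilon\mathrm{OPT}_I$.

Next postpone the campaigns. If the $j$-th would occur in period $t_j$, hold it at the first grid date at or after $t_j+D_{j-1}$. Here $D_j$ is the resulting delay and $D_0=0$. Then
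$$D_{j-1}\le D_j\le j(\delta-1)\le B(\delta-1).$$
This policy is implementable. Every earlier recruit was delayed by at most $D_{j-1}$, so by period $t_j+D_{j-1}$ all departures on which the original decision depends have been observed. Postponement adds at most $\varepsilon\gamma\bar n$. The first candidate therefore costs at most $(1+2\varepsilon)\mathrm{OPT}_I$.

*Step 3: many recruits.* Minimise $\Phi$ over vectors supported on grid dates, solving one linear program for each of the at most $2^g$ supports. The second candidate is the minimiser $n^*$, rounded as in Lemma 3(b). By (5), its cost is at most the computable quantity
$$\Phi(n^*)+\varepsilon\gamma(n_0+|n^*|)/2. \tag{6}$$

Suppose $\bar n>n_0$. Lemma 3(a) and (5) give a vector $n$ with $\Phi(n)\le(1+\varepsilon)\mathrm{OPT}_I$. Postponing its entries to grid dates shows that $\Phi(n^*)\le(1+\varepsilon)^2\mathrm{OPT}_I$. Since $\gamma n_0\le\mathrm{OPT}_I$ and $\gamma|n^*|\le\Phi(n^*)$, the quantity (6) is at most $(1+\varepsilon)^3\mathrm{OPT}_I$.

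In each window, choose the candidate with the smaller bound. The best offset gives a total of at most $(1+\varepsilon)^4\mathrm{OPT}$. Replacing $\varepsilon$ by $\varepsilon/15$ completes the proof. ∎

## 6 Conclusions

In an ordered hierarchy with free promotions and sequential retention offers, total headcount is sufficient and $(s,S)$ hiring is exactly optimal. Tenure dependence removes the threshold structure and makes the problem strongly NP-hard. Even then, in the model of Section 3.2, a headcount-based hazard rule is within a factor 3 of an informed planner. Under Assumption 2 with bounded $\rho$, any fixed accuracy is attainable in polynomial time.

Both guarantees refer to total cost, including pay. We have not shown that the constant 3 is best possible, and the constants in the approximation scheme are too large for direct use. Guarantees on cost net of unavoidable pay remain open, as do hierarchies with time-in-grade requirements.

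## Appendix A: Proof of Theorem 3

Computing the maximum cut of an unweighted graph is NP-hard (Garey, Johnson & Stockmeyer, 1976). Take a graph with vertices $1,\dots,r$, edges $1,\dots,m$, where $m\ge1$, and maximum cut $\chi$.

**The instance.** Define
$$G=10r(r+m),\quad a_i=G(2ri^2+i),\quad H=a_r+G,\quad U=3(m+1)H,\quad T=2U+H,\quad\kappa=\frac1{2rm}.$$
For $i\ne j$, the difference $a_i-a_j$ determines $(i,j)$. Indeed, $(a_i-a_j)/G$ modulo $2r$ determines $i-j$, and its value then determines $i+j$.

For each edge $k=\{i,j\}$, put $D_k=U+3kH$ and give $L$ mass $\kappa$ at both $D_k-a_i$ and $D_k-a_j$. Put the remaining mass $1-1/r$ at $2U$. Take $c=0$, unit pay and $\pi=2$, so that $\gamma=\mu$. Since $U<L\le2U$, Assumption 2 holds with $\rho=2$.

Let $n^\circ$ place $1/2$ at each of the dates $a_i$ and $a_i+1$. Set $W_t=\bar X_t(n^\circ)$, which vanishes after $T$, and $K=r+1$. We rescale $W$ and $K$ at the end.

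For a vector $n\ge0$, let $N(t)$ be its cumulative sum and $N^\circ(t)$ that of $n^\circ$. Put $z=N-N^\circ$, with $z(t)=0$ for $t\le0$, and
$$e(t)=\bar X_t(n)-W_t=z(t)-\mathbb E\,z(t-L).$$
Since $x+2(W-x)^+=W+|x-W|$,
$$\Psi(n):=\Phi(n)-\sum_tW_t=K|\operatorname{supp}n|+\sum_{t\ge1}|e(t)| .$$
We claim that
$$\min_{n\ge0}\Psi(n)=r(r+2)-\kappa\chi. \tag{7}$$

**Binary plans.** A *binary plan* recruits one unit at exactly one of $a_i$ and $a_i+1$, for each $i$. Then $z(a_i)=\pm1/2$, and $z=0$ elsewhere. The signs define a cut.

The error $e$ vanishes outside
$$\mathcal S=\{a_i+u:\ 1\le i\le r,\ u\in\{0\}\cup\operatorname{supp}L\},\qquad|\mathcal S|\le2r(m+1).$$
By the spacing of the $D_k$ and the uniqueness of the differences $a_i-a_j$, the only dates with two representations $a_i+u$ are the $D_k$. The two contributions at $D_k$ each have size $\kappa/2$, and they cancel exactly when edge $k$ is cut. Therefore
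$$\sum_t|e(t)|=r-\kappa\cdot(\text{number of cut edges}).$$
This proves "$\le$" in (7).

**General plans.** Let $\Psi(n)\le r(r+2)$. Call the dates in $[1,H]$ at which $N^\circ=i$ *plateau $i$*, for $i=0,\dots,r$. Each plateau has at least $G-1$ dates, none of them in $\mathcal S$. On $[1,H]$ we have $e=z$.

Since $(G-1)/2>r(r+2)$, each plateau $i$ contains a date with $|N-i|<1/2$. This requires $r$ campaigns by date $H$. Since $(r+1)K>r(r+2)$, there are no others. Hence $\sum_t|e(t)|\le r$, and the positive values of $N$ are $N_1,\dots,N_r$ with
$$\zeta:=\max_i|N_i-i|<1/2 .$$

Round $N$ to the nearest integer, and let $z'$ and $e'$ be the resulting functions. Then $|e-e'|\le2\zeta$, and $z'(t)=0$ for $t\ge H$.

Let $\nu$ count the plateau dates with $z'\neq0$. Each contributes more than $1/2$ to $\sum_t|e(t)|$, so $\nu<2r$. On a plateau attaining $\zeta$, all other dates contribute $\zeta$. Thus
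$$\sum_t|e(t)|\ge\frac\nu2+(G-1-2r)\zeta+\sum_{t\in\mathcal S}|e'(t)|-2\zeta|\mathcal S|\ge\frac\nu2+\sum_{t\in\mathcal S}|e'(t)| .$$

If $\nu=0$, the rounded plan is binary, and the right side is at least $r-\kappa\chi$.

If $\nu\ge1$, use $|z'(a_i)|\ge1/2$, $e'(a_i)=z'(a_i)$ and $e'(a_i+2U)=-(1-1/r)z'(a_i)$. The right side is then at least $\frac12+\frac r2(2-\frac1r)=r$. This proves (7).

**The stochastic problem.** Multiply $W$ and $K$ by the least multiple $M$ of $4rm$ that exceeds $72Tr\mu/\kappa^2$. The requirements become integers, $\sum_tW_t=Mr\mu$, and $\min\Phi$ is multiplied by $M$. All numbers remain polynomially bounded in $r+m$.

Never hiring costs $2Mr\mu$, so an optimal policy satisfies $\mu\,\mathbb E|n|\le\mathrm{OPT}\le2Mr\mu$. Applying Lemma 3 to this policy and to the best scaled binary plan gives
$$\Big|\mathrm{OPT}-M\big(r\mu+r(r+2)-\kappa\chi\big)\Big|\le2\sqrt{2TMr\mu}<\frac{\kappa M}{3}.$$
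Thus $\mathrm{OPT}$ determines the integer $\chi$. So does any estimate of $\mathrm{OPT}$ with relative error at most $\kappa/(12r\mu)$, whose reciprocal is polynomially bounded. Both assertions follow. ∎
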